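# Hard-Core Measures for Juntas and Decision Trees under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klivans and Servedio used boosting to construct hard-core sets with a loss of $O(\gamma^{-2}\log(1/\epsilon))$ in complexity, where $\epsilon$ is the initial hardness and $\gamma$ is the advantage allowed on the hard core. This loss matches Freund's lower bound for boosting. We ask how far it can be improved for juntas and decision trees when the initial distribution is uniform. For juntas we construct hard-core measures with loss $O(\gamma^{-2})$, independent of $\epsilon$. For decision trees of depth $d$ we achieve loss $O(\gamma^{-1}\log(1/\epsilon)+\gamma^{-2}\log^2(d/\gamma))$. We then give lower bounds of $\Omega(\gamma^{-2})$ and $\Omega(\gamma^{-1}\log(1/\epsilon)+\gamma^{-2})$ respectively, valid when $\epsilon\le 1/4$, $\gamma\le 1/120$ and $d$ is at least a constant multiple of $\log(1/\epsilon)$. In this range the logarithm is thus necessary for adaptive queries and unnecessary for nonadaptive ones. The decision tree construction rests on a version of Shearer's entropy inequality for adaptive queries.

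**Keywords:** hard-core sets, boosting, decision trees, juntas, lower bounds

## 1. Introduction

### 1.1. Boosting and the Uniform Distribution

Suppose that every circuit of size $g$ errs on an $\epsilon$ fraction of the inputs of a function $f$. The hard-core lemma (Impagliazzo, 1995) provides a measure of relative size $\Omega(\epsilon)$ on which no circuit of some smaller size $d$ predicts $f$ with advantage more than $\gamma$. We call the ratio $g/d$ the *loss* of the construction.

Klivans and Servedio (2003) showed that smooth boosting algorithms yield such constructions, with loss proportional to the number of stages. They obtained loss $O(\gamma^{-2}\log(1/\epsilon))$. Since boosting must in general combine this many hypotheses (Freund, 1995), they suggested that the bound is optimal. Their argument applies equally when complexity is the number of variables of a junta or the depth of a decision tree, because a vote among $k$ hypotheses that each read $d$ bits reads at most $kd$ bits.

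They also pointed out a difference between the two subjects. Boosting handles every initial distribution, while their hard-core constructions need only the uniform one. We show that in the two query models this difference has a quantitative effect. For arbitrary distributions the boosting bound is tight in both models (Remark 3). For the uniform distribution it is tight in neither, and the two models have different answers.

### 1.2. Our Results

Table I lists our bounds. For each fixed $\eta>0$, both constructions give measures of relative size $(2-\eta)\epsilon$. For each fixed $\theta>0$, the lower bounds exclude even measures of relative size $\theta\epsilon$.

*Table I.* The loss under the uniform distribution, for a hard core against $d$ queries. The lower bounds assume $\epsilon\le1/4$, $\gamma\le1/120$ and $d\ge1400\log(1/\epsilon)$.

| | Juntas | Decision trees |
|---|---|---|
| (Klivans and Servedio, 2003) | $O(\gamma^{-2}\log(1/\epsilon))$ | $O(\gamma^{-2}\log(1/\epsilon))$ |
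| Constructions (Theorems 9, 12) | $O(\gamma^{-2})$ | $O(\gamma^{-1}\log(1/\epsilon)+\gamma^{-2}\log^2(d/\gamma))$ |
| Lower bounds (Theorems 13, 17) | $\Omega(\gamma^{-2})$ | $\Omega(\gamma^{-1}\log(1/\epsilon)+\gamma^{-2})$ |

In the stated range, the loss for juntas is determined up to a constant, and the loss for decision trees up to a factor $O(\log^2(d/\gamma))$. If in addition $\log(1/\epsilon)\ge\gamma^{-1}\log^2(d/\gamma)$, the loss for decision trees is
$$\Theta(\gamma^{-1}\log(1/\epsilon)).$$
Here the boosting bound can be improved by a factor of order $1/\gamma$, and by no more.

Both constructions study the average $F$ of a distribution over weak hypotheses. A vote estimates $F(x)$ to within $\gamma$ with confidence $1-\epsilon$, which takes $\gamma^{-2}\log(1/\epsilon)$ samples. We need less, because we may charge errors to inputs on which $F$ is near the threshold. Once the frequently queried variables have been fixed, we show that rare inputs on the far side of the threshold are outnumbered by inputs near it. For decision trees this uses an entropy inequality (Lemma 10), which also gives a tail bound for adaptive read-$k$ families with only logarithmic dependence on depth.

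The lower bound $\Omega(\gamma^{-1}\log(1/\epsilon))$ comes from deciding whether a sparse random subset of an expander contains a large connected cluster.

We prove no new bound for general circuits. Our constructions are existence proofs, and we do not claim efficient boosting algorithms.

### 1.3. Related Work

Lu, Tsai and Wu (2011) showed that the boosting bound is optimal for a class of black-box proofs. Blanc, Hayderi, Koch and Tan (2024) proved that loss $\Omega(\gamma^{-2})$ is necessary for constant $\epsilon$. They first proved this for juntas, using majority, and then lifted the example to circuits. Our Theorem 13 is a routine extension of their example. Kumar (2025) obtained the circuit bound for further parameters and conjectured that circuits also require the factor $\log(1/\epsilon)$. Theorem 9 shows that no junta example under the uniform distribution has this factor.

Alon, Gonen, Hazan and Moran (2021) bypassed Freund's bound for classes of bounded VC dimension by using combining rules other than majority. Blais and Brody (2019) showed that reducing the error of a randomized query algorithm for a total function can cost a factor $\log(1/\epsilon)$. Their result concerns worst-case input distributions.

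We use several known ideas. Section 2 combines Nisan's minimax argument, reported in (Impagliazzo, 1995), with a form of the rounding in (Holenstein, 2005). The stopping argument of Section 3.1 is in the style of (John and Nirenberg, 1961). Querying the sensitive variables and then applying the Poincaré inequality, as in the first stage of Lemma 11, is an idea found in (Sanyal, 2024).

The nonadaptive counterpart of Lemma 10 is Shearer's inequality, from which Gavinsky, Lovett, Saks and Srinivasan (2015) derived tail bounds for read-$k$ families. Beck, Impagliazzo and Lovett (2012) gave tail bounds for decision forests under a hypothesis on average query probabilities, with polynomial dependence on depth. The Cauchy–Schwarz step of Lemma 10 resembles arguments of O'Donnell and Servedio (2007) and Schramm and Steif (2010).

### 1.4. Organization

Section 2 reduces hard-core construction to a problem of separating level sets. Section 3 solves this problem for juntas, and Section 4 solves it for decision trees. Section 5 contains the lower bounds.

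## 2. Hard-Core Construction Overview

### 2.1. Definitions

Boolean functions map $\{-1,1\}^n$ to $\{-1,1\}$. Inputs are uniform unless stated otherwise. For a set $C$ of inputs, $\Pr_C$ and $E_C$ refer to the uniform distribution on $C$. A *subcube* is obtained by fixing some variables, and the remaining variables are *free*. We write $x^i$ for $x$ with bit $i$ flipped, and $\log$ for the logarithm to base 2.

We consider two models. A *junta of cost $d$* reads a fixed set of at most $d$ variables. A *decision tree of cost $d$* reads at most $d$ variables adaptively, without repetition. In either model we speak of *hypotheses*, and write $Q_h(x)$ for the set of variables that $h$ reads on input $x$.

**Definition 1.** A function $f$ is *$\epsilon$-hard for cost $g$* if $\Pr[h(x)\ne f(x)]\ge\epsilon$ for every hypothesis $h$ of cost $g$.

**Definition 2.** A *measure* is a function $M:\{-1,1\}^n\to[0,1]$. Its *relative size* is $\mu(M)=E[M]$, and $\mathcal D_M$ is the distribution proportional to $M$. We say that $f$ is *$\gamma$-hard-core on $M$ for cost $d$* if $\Pr_{\mathcal D_M}[h(x)=f(x)]\le1/2+\gamma$ for every hypothesis $h$ of cost $d$.

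The last condition is equivalent to $E_{\mathcal D_M}[fh]\le2\gamma$. Throughout, $0<\epsilon,\gamma<1/2$ and $d$ is a positive integer.

We state all results for measures. Sets are special cases of measures, so the lower bounds also apply to hard-core sets. For the passage from measures to sets by random rounding, which needs $n$ to be large enough, see Section 4.4 of (Klivans and Servedio, 2003).

**Definition 3.** A *mixture of cost $d$* is a probability distribution over hypotheses $h$ of cost $d$. Its *average* and its *query probabilities* are
$$F(x)=E_h[h(x)],\qquad p_i(x)=\Pr_h[i\in Q_h(x)].$$

Flipping an unread variable does not change the output of a hypothesis. This gives the second part of the following observation.

**Observation 4.** For every $x$ we have $\sum_i p_i(x)\le d$ and $|F(x)-F(x^i)|\le2p_i(x)$.

**Definition 5.** A *window of width $w>0$* is an interval $(a,a+w)\subseteq[-1,1]$. Given a mixture, it partitions the cube into
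$$A^-=\{F\le a\},\qquad B=\{a<F<a+w\},\qquad A^+=\{F\ge a+w\}.$$
The *separation error* of a Boolean function $u$ is
$$\Pr[x\in A^+,\ u(x)=-1]+\Pr[x\in A^-,\ u(x)=1].$$
We say that $u$ *$\delta$-separates* the window if this error is at most $\Pr[B]+\delta$.

### 2.2. A General Hard-Core Construction

**Theorem 6.** Fix either model and let $0<\eta\le1$. Suppose that for every mixture of cost $d$, every window of width at least $\eta\gamma/5$ is $(\eta\epsilon/8)$-separated by some hypothesis of cost $g$. If $f$ is $\epsilon$-hard for cost $g$, then there is a measure $M$ with $\mu(M)=(2-\eta)\epsilon$ on which $f$ is $\gamma$-hard-core for cost $d$.

**Proof:** Put $\tau=(2-\eta)\epsilon$ and suppose that no such measure exists. The measures of relative size $\tau$ form a compact convex set. By the minimax theorem, there is a mixture of cost $d$ such that $Y=fF$ satisfies $E_{\mathcal D_M}[Y]\ge2\gamma$ whenever $\mu(M)=\tau$.

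Let $y$ be the least number with $\Pr[Y\le y]\ge\tau$. Choose $M$ of relative size $\tau$ that equals 1 where $Y<y$ and 0 where $Y>y$. Then $y\ge E_{\mathcal D_M}[Y]\ge2\gamma$, and
$$E[(y-Y)_+]=\tau\,(y-E_{\mathcal D_M}[Y])\le\tau y,\qquad \Pr[|F|<y]\le\Pr[Y<y]\le\tau. \tag{1}$$

Cut $(-y,y)$ into $K=\lceil16/\eta\rceil$ disjoint windows of width $w=2y/K\ge\eta\gamma/5$. Let $A_j^-,B_j,A_j^+$ be the sets of window $j$, and let $u_j$ be a hypothesis of cost $g$ that $(\eta\epsilon/8)$-separates it. Call $x$ *misplaced* by window $j$ if $x\in A_j^-$ and $f(x)=1$, or $x\in A_j^+$ and $f(x)=-1$.

If $u_j(x)\neq f(x)$, then $x$ is misplaced, lies in $B_j$, or contributes to the separation error. Hence
$$\Pr[u_j\ne f]\le\Pr[x\text{ is misplaced by }j]+2\Pr[B_j]+\eta\epsilon/8 .$$
The windows that misplace a given $x$ all lie in an interval of length $(y-Y(x))_+$, so there are at most $(y-Y(x))_+/w$ of them. Averaging over $j$ and using (1), we get
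$$\frac1K\sum_j\Pr[u_j\ne f]\le\frac\tau2+\frac{2\tau}K+\frac{\eta\epsilon}8\le\epsilon-\frac{\eta\epsilon}2+\frac{\eta\epsilon}4+\frac{\eta\epsilon}8<\epsilon .$$
This contradicts the hardness of $f$. □

## 3. Hard-Core Measures for Juntas

### 3.1. A Stopping Argument

Fix a mixture in either model and a window of width $w$. The next lemma lets us charge errors to the set $B$. It applies however rare the errors are, which is why it introduces no dependence on $\epsilon$.

**Definition 7.** A subset $G$ of a subcube $C$ is *representative in $C$* if every subcube $C'\subseteq C$ with $\Pr_{C'}[G]\ge1/8$ satisfies
$$|E_{G\cap C'}[F]-E_{C'}[F]|\le w/4.$$

**Lemma 8.** Let $A$ be one of $A^+,A^-$, and let $A\cap C$ be the disjoint union of $G$ and $H$. If $G$ is representative in $C$ and $\Pr_C[G]\le1/4$, then
$$\Pr_C[G]\le\tfrac12\Pr_C[B]+\tfrac1w\Pr_C[H].$$

**Proof:** By symmetry assume $A=A^+$. Reveal the free variables of $C$ in order, and stop as soon as $G$ has density at least $1/8$ in the current subcube. The stopping subcubes are disjoint and cover $G$. Revealing one bit at most doubles a density, so $1/8\le\Pr_{C'}[G]\le1/4$ in each stopping subcube $C'$.

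Fix such a $C'$ and let $v=E_{G\cap C'}[F-a]$, so that $v\ge w$. The function $F-a$ is at most 0 on $A^-$, at most $w$ on $B$, and at most 2 on $H$. Since $G$ is representative,
$$v-\frac w4\le E_{C'}[F-a]\le\frac v4+w\Pr_{C'}[B]+2\Pr_{C'}[H].$$
It follows that $w\Pr_{C'}[B]+2\Pr_{C'}[H]\ge w/2\ge2w\Pr_{C'}[G]$. Multiply by $\Pr_C[C']/(2w)$ and sum over the stopping subcubes. □

### 3.2. A Construction without the Logarithm

**Theorem 9.** Let $0<\eta\le1$, and let $f$ be $\epsilon$-hard under the uniform distribution for juntas of cost $3200\,d/(\eta\gamma)^2$. Then there is a measure $M$ with $\mu(M)=(2-\eta)\epsilon$ on which $f$ is $\gamma$-hard-core for juntas of cost $d$.

**Proof:** By Theorem 6 it is enough to show that, for any mixture of juntas of cost $d$, a window of width $w$ is 0-separated by a junta of cost $128d/w^2$.

The query probabilities $p_i$ do not depend on $x$. Put $p=w^2/128$ and $J=\{i:p_i>p\}$, so that $|J|\le128d/w^2$. Let $C'$ be any subcube that fixes all of $J$, and take Fourier expansions in its free variables. For nonempty $S$, the coefficient $\hat h(S)$ vanishes unless $h$ reads all of $S$, which happens with probability at most $p$. By Cauchy–Schwarz, $\hat F(S)^2\le p\,E_h[\hat h(S)^2]$. Summing over $S$ gives $\mathrm{Var}_{C'}[F]\le p$. Thus the average of $F$ on any set of density at least $1/8$ in $C'$ is within $\sqrt{8p}=w/4$ of $E_{C'}[F]$.

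Now let $C$ fix exactly the variables in $J$. We have shown that every subset of $C$ is representative in $C$. The sets $A^+$ and $A^-$ cannot both have density above $1/4$ in $C$, since the averages of $F$ on them would then differ by at most $w/2$. Choose a sign $\sigma$ with $\Pr_C[A^\sigma]\le1/4$, and output $-\sigma$ on $C$. By Lemma 8 with $H=\emptyset$, the separation error within $C$ is at most $\Pr_C[B]/2$. Averaging over $C$ completes the proof. □

## 4. Hard-Core Measures for Decision Trees

For decision trees, the set of frequently queried variables depends on the input. We can hope to fix these variables for most inputs of a given rare set, but not for all the inputs around it. We therefore need an inequality that assumes small query probabilities only on that set.

### 4.1. An Entropy Inequality for Adaptive Queries

We write $D(\cdot\|\cdot)$ for relative entropy in nats and $\mathcal U$ for the uniform distribution. For a distribution $P$ on inputs, $P_h$ is the induced distribution on the leaves of the tree $h$.

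**Lemma 10.** Consider a mixture of decision trees of cost $d$. Let $P$ be a distribution such that $p_i(x)\le p$ for all $i$ and all $x$ in the support of $P$. Then for every $L>0$,
$$\sqrt{E_h[D(P_h\|\mathcal U_h)]}\le\sqrt{pL\,D(P\|\mathcal U)}+\sqrt{de^{-L}}. \tag{2}$$
Consequently,
$$|E_P[F]-E_{\mathcal U}[F]|\le\sqrt{2pL\,D(P\|\mathcal U)}+\sqrt{2de^{-L}}. \tag{3}$$

**Proof:** We give the tree a growing random set $R$ of variables for free, and bound the rate at which its remaining information decreases.

Draw $X$ from $P$ and, independently, $h$ from the mixture. Put $Q=Q_h(X)$. For a set $S$ of variables and $i\notin S$, let $\ell(S)$ and $b_i(S)$ be the values at $x=X$ of
$$\ln\big(2^{|S|}\Pr[X_S=x_S]\big)\qquad\text{and}\qquad E[X_i\mid X_S=x_S].$$
Writing $S+i$ for $S\cup\{i\}$, we have
$$\ell(S+i)-\ell(S)=\ln(1+b_i(S)X_i).$$
If $S$ is the set read so far by a decision tree, then $b_i(S)$ is the mean of $X_i$ given the transcript, since the transcript specifies exactly a subcube.

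For a random sign $\xi$ of mean $b$, put $\mathrm{kl}(b)=E[\ln(1+b\xi)]$. We use the standard bounds $b^2/2\le\mathrm{kl}(b)\le1$, and Gibbs' inequality $\mathrm{kl}(b)\ge E[\ln(1+b'\xi)]$ for $b'\in[-1,1]$.

For a fixed set $R$ define
$$\Lambda(R)=E[\ell(R)],\qquad\Phi(R)=E[\ell(R\cup Q)-\ell(R)].$$
Then $\Lambda(\emptyset)=0$, $\Lambda([n])=D(P\|\mathcal U)$ and $\Phi(\emptyset)=E_h[D(P_h\|\mathcal U_h)]$. For $i\notin R$,
$$\Lambda(R+i)-\Lambda(R)=E[\mathrm{kl}(b_i(R))]\ge\tfrac12E[b_i(R)^2]. \tag{4}$$

Consider the procedure that reads $R$ and then runs $h$. For $i\in Q\setminus R$, let $c_i$ be the mean of $X_i$ given $h$ and the transcript just before $i$ is read. Telescoping along the queries gives $\Phi(R)=E\sum_{i\in Q\setminus R}\mathrm{kl}(c_i)$, so
$$\tfrac12E\sum_{i\in Q\setminus R}c_i^2\le\Phi(R)\le E|Q\setminus R|. \tag{5}$$

For $i\notin R$ we have
$$\begin{aligned}
\Phi(R)-\Phi(R+i)&=E[\ln(1+b_i(R)X_i)]-E[\mathbf 1_{i\notin Q}\ln(1+b_i(R\cup Q)X_i)]\\
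&\le E[\mathbf 1_{i\in Q}\ln(1+b_i(R)X_i)]\\
&\le E[\mathbf 1_{i\in Q}\,b_i(R)X_i]\\
&=E[\mathbf 1_{i\in Q}\,b_i(R)\,c_i].
\end{aligned}$$
The first inequality is Gibbs' inequality conditioned on $h$ and the full transcript, which determine $b_i(R)$ and whether $i\in Q$. The last equality conditions on $h$ and the transcript just before $i$ is read.

By hypothesis, $E[\mathbf 1_{i\in Q}\,b_i(R)^2]=E[p_i(X)b_i(R)^2]\le p\,E[b_i(R)^2]$. Summing over $i\notin R$ and applying Cauchy–Schwarz with (4) and (5), we obtain
$$\sum_{i\notin R}\big(\Phi(R)-\Phi(R+i)\big)\le2\Big(p\,\Phi(R)\sum_{i\notin R}\big(\Lambda(R+i)-\Lambda(R)\big)\Big)^{1/2}. \tag{6}$$

Now let each variable join a set $R_t$ at an independent exponential time of mean 1. For any set function $\Psi$,
$$\frac{\mathrm d}{\mathrm dt}E[\Psi(R_t)]=E\sum_{i\notin R_t}\big(\Psi(R_t+i)-\Psi(R_t)\big).$$
Put $\phi(t)=E[\Phi(R_t)]$ and $\lambda(t)=E[\Lambda(R_t)]$. Averaging (6) and using Cauchy–Schwarz gives $-\phi'\le2\sqrt{p\phi\lambda'}$. Hence $-(\sqrt{\phi+\zeta})'\le\sqrt{p\lambda'}$ for each $\zeta>0$. Integrating and letting $\zeta\to0$ yields
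$$\sqrt{\phi(0)}-\sqrt{\phi(L)}\le\int_0^L\sqrt{p\lambda'(t)}\,\mathrm dt\le\sqrt{pL\,\lambda(L)}.$$
By (4), $\Lambda$ is monotone, so $\lambda(L)\le D(P\|\mathcal U)$. By (5), $\phi(L)\le de^{-L}$. This proves (2).

Finally, Pinsker's inequality gives $|E_P[h]-E_{\mathcal U}[h]|\le\sqrt{2D(P_h\|\mathcal U_h)}$ for each $h$. Averaging over $h$ and using concavity gives (3). □

*Remark 1.* Suppose that $p_i(x)\le p$ for all $i$ and $x$, and let $0<v\le2$. Taking $P$ uniform on $\{F\ge E[F]+v\}$ and $L=\ln(8d/v^2)$ in (3) gives
$$\Pr[F\ge E[F]+v]\le\exp\left(-\frac{v^2}{8p\ln(8d/v^2)}\right).$$
This is the tail bound mentioned in Section 1.2.

### 4.2. A Three-Stage Construction

**Lemma 11.** Let $0<\delta\le1/2$. For every mixture of decision trees of cost $d$, a window of width $w$ is $\delta$-separated by a decision tree of cost
$$d\cdot O\big(w^{-1}\log(1/\delta)+w^{-2}\log^2(4d/w)\big).$$

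**Proof:** Put $\beta=\Pr[B]$ and
$$L=\ln\frac{128d}{w^2},\qquad p=\frac{w^2}{300L},\qquad\kappa=\frac{w^2}{44d},$$
$$k_1=\Big\lceil\frac2w\ln\frac1\delta\Big\rceil,\qquad k_2=\Big\lceil\frac1p\ln\frac d{p\kappa}\Big\rceil,\qquad k_3=\Big\lceil\frac8{w^2}\ln\frac1\kappa\Big\rceil.$$
A *run* draws a fresh tree from the mixture and evaluates it on the input $x$. Consider the following randomized procedure.

1. Make $k_1$ runs, and let $C_1$ be the subcube given by the bits read. Choose a sign $\sigma=\sigma(C_1)$ that minimizes $\Pr_{C_1}[A^\sigma]$.
2. Make $k_2$ further runs, reaching a subcube $C_2\subseteq C_1$. If $\Pr_{C_2}[A^\sigma]\le1/4$, output $-\sigma$.
3. Otherwise make $k_3$ further runs. Output $1$ if their average value exceeds $a+w/2$, and $-1$ if it does not.

The procedure reads at most $(k_1+k_2+k_3)d$ bits, which is within the claimed cost. We show that its expected separation error is at most $\beta+\delta$. The lemma then follows by fixing the random trees. Given the trees and the subcube reached, $x$ is uniform in that subcube.

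*Stage 1.* Let $\alpha=\Pr[x\in A^{\sigma(C_1)}]$. We claim that
$$\alpha\le\frac dw(2\beta+\delta). \tag{7}$$
Let $\psi$ be $(F-a)/w$ truncated to $[0,1]$. It equals 0 on $A^-$ and 1 on $A^+$, so $\mathrm{Var}_{C_1}[\psi]\ge\frac12\Pr_{C_1}[A^\sigma]$. The Poincaré inequality on the cube states that
$$\mathrm{Var}_{C_1}[\psi]\le\frac14\sum_{i\text{ free in }C_1}E_{C_1}[(\psi(x)-\psi(x^i))^2].$$
Given $x$, variable $i$ is free in $C_1$ with probability $(1-p_i(x))^{k_1}$. Therefore
$$\alpha\le\frac12E_x\sum_i(1-p_i(x))^{k_1}\,|\psi(x)-\psi(x^i)|.$$

By Observation 4, $\sum_i|\psi(x)-\psi(x^i)|\le2d/w$ for every $x$. So the terms with $x\in B$ contribute at most $\beta d/w$. Exchanging $x$ and $x^i$ shows the same for the terms with $x^i\in B$. In every other nonzero term, one of $x,x^i$ is in $A^+$ and the other is in $A^-$. Then $p_i(x)\ge w/2$, and hence $(1-p_i(x))^{k_1}\le\delta$. These terms contribute at most $\delta d/w$, which proves (7).

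*Stage 2.* Call a point $z\in C_2$ *light* if $p_i(z)\le p$ for every variable $i$ that is free in $C_2$. Split $A^\sigma\cap C_2$ into its light points $G$ and its other points $H$.

Fix $x$ and the runs of Stage 1. At most $d/p$ variables have $p_i(x)>p$, and each escapes Stage 2 with probability at most $e^{-pk_2}$. So $x$ fails to be light with probability at most $\kappa$. It follows that $\Pr[x\in H]\le\kappa\alpha$.

We next check that $G$ is representative in $C_2$. Let $C'\subseteq C_2$ be a subcube with $\Pr_{C'}[G]\ge1/8$. Restrict the trees to $C'$, and apply Lemma 10 in $C'$ with $P$ uniform on $G\cap C'$. The relative entropy is at most $\ln8$, so
$$|E_{G\cap C'}[F]-E_{C'}[F]|\le\sqrt{2pL\ln8}+\sqrt{2de^{-L}}\le\frac w8+\frac w8 .$$
If the procedure stops in Stage 2, Lemma 8 therefore bounds its separation error within $C_2$ by
$$\Pr_{C_2}[G]+\Pr_{C_2}[H]\le\tfrac12\Pr_{C_2}[B]+(1+1/w)\Pr_{C_2}[H].$$
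In expectation, Stage 2 contributes at most $\beta/2+(1+1/w)\kappa\alpha$.

*Stage 3.* The mean of $\Pr_{C_2}[A^\sigma]$ is $\alpha$, so this stage is reached with probability at most $4\alpha$. For each $x\notin B$, Hoeffding's inequality shows that the fresh runs choose the wrong side with probability at most $e^{-k_3w^2/8}\le\kappa$. So Stage 3 contributes at most $4\kappa\alpha$.

Since $w\le2$, we have $5+1/w\le11/w$. By (7), the total error is at most
$$\frac\beta2+\frac{11}w\,\kappa\alpha\le\frac\beta2+\frac{2\beta+\delta}4\le\beta+\delta.\qquad\square$$

Combining Lemma 11 with Theorem 6 gives our construction for decision trees.

**Theorem 12.** For every $0<\eta\le1$ there is a constant $K_\eta$ with the following property. Let $f$ be $\epsilon$-hard under the uniform distribution for decision trees of cost
$$K_\eta\,d\left(\frac{\log(1/\epsilon)}\gamma+\frac{\log^2(d/\gamma)}{\gamma^2}\right).$$
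Then there is a measure $M$ with $\mu(M)=(2-\eta)\epsilon$ on which $f$ is $\gamma$-hard-core for decision trees of cost $d$.

*Remark 2.* The final hypothesis in Lemma 11 is built from $k_1+k_2+k_3$ weak hypotheses, which can be far fewer than Freund's bound. There is no conflict with that bound. Our combining rule relies on the uniform distribution, and it uses the leaves reached by the weak hypotheses as well as their outputs.

## 5. Lower Bounds

In both examples the input is divided into *blocks* of $m$ bits, and the function depends on a block only through its parity. A tree *completes* a block when it has read all of its bits. Given any transcript, the parities of the incomplete blocks are independent and uniform.

### 5.1. Majority

The first example is that of (Blanc et al., 2024), placed inside a subcube to handle small $\epsilon$. A junta is a special decision tree, so the statement gives a lower bound in both models.

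**Theorem 13.** Let $0<\theta\le1$, $\epsilon\le1/4$ and $d\ge2\log(1/\epsilon)$. There is a function $f$ that is $\epsilon$-hard under the uniform distribution for decision trees of cost $\Omega(\theta^2d/\gamma^2)$, but is not $\gamma$-hard-core for juntas of cost $d$ on any measure with $\mu(M)\ge\theta\epsilon$.

**Proof:** Let $r=\lfloor\log(1/(4\epsilon))\rfloor$, so that $4\epsilon\le2^{-r}<8\epsilon$, and let $m=d-r\ge d/2$. Let $k$ be the largest odd positive integer below $(\theta/(128\gamma))^2$, or 1 if there is none.

The input consists of $z\in\{-1,1\}^r$ and $k$ blocks with parities $\chi_1,\dots,\chi_k$. Put $S=\sum_j\chi_j$. If $z$ is all ones, let $f=\mathrm{sign}(S)$ and $h_j=\chi_j$. Otherwise let $f=h_j=-1$. Each $h_j$ is a junta of cost $d$.

If $k=1$, then $h_1=f$ and there is no hard-core measure. Otherwise let $F$ be the average of the $h_j$. Then $fF=|S|/k$ when $z$ is all ones, and $fF=1$ elsewhere. The sum $S$ is odd and takes each value with probability at most $1/\sqrt k$, so $\Pr[|S|<v]\le2v/\sqrt k$ for all $v>0$. Taking $v=\theta\sqrt k/32$ shows that
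$$\Pr\big[fF<\theta/(32\sqrt k)\big]\le8\epsilon\cdot\theta/16=\theta\epsilon/2.$$
If $\mu(M)\ge\theta\epsilon$, this event has probability at most $1/2$ under $\mathcal D_M$. Since $fF\ge0$, we get $E_{\mathcal D_M}[fF]\ge\theta/(64\sqrt k)>2\gamma$. So some $h_j$ has advantage greater than $\gamma$.

For hardness, condition on $z$ being all ones. A tree of cost $km/3$ completes at most $(k-1)/2$ blocks, and we may extend it to complete exactly this many. Let $S_1$ be the sum of the completed parities and $S_2$ the sum of the others. These are sums of $(k-1)/2$ and $(k+1)/2$ independent uniform signs, and $S_2$ is independent of the leaf. The error is thus at least $\Pr[S_2>|S_1|]=\frac12\Pr[|S_2|>|S_1|]$.

Write $S_2=S_1'+\xi$, where $S_1'$ is an independent copy of $S_1$ and $\xi$ is a uniform sign. The inequality $|S_2|>|S_1|$ always holds when $|S_1'|>|S_1|$. It holds with probability at least $1/2$ when $|S_1'|=|S_1|$. By symmetry its overall probability is at least $1/2$. Removing the conditioning on $z$, the error is at least $2^{-r}/4\ge\epsilon$. □

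### 5.2. Clusters in an Expander

The second example has certificates of about $\log(1/\epsilon)$ vertices. A few random probes have a fair chance of hitting any given certificate. On the other hand, hitting every potential certificate requires a constant fraction of all the vertices.

**Fact 14.** For every $N$ there is a graph on $N$ vertices, of maximum degree at most 40, in which deleting any set of at most $N/8$ vertices leaves a component with at least $N/4$ vertices.

**Proof:** Take 20 independent random permutations $\pi$ of the vertices, and join each $v$ to each $\pi(v)$, ignoring loops. Two fixed disjoint sets of size at least $N/4$ have no edge between them with probability at most $(3/4)^{5N}$. Since $3^N(3/4)^{5N}<1$, some such graph has an edge between every two such sets.

Suppose that after the deletion every component is smaller than $N/4$. Then some union of components has size between $N/4$ and $N/2$. It has no edge to the other surviving vertices, of which there are at least $3N/8$. This is a contradiction. □

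Fix such a graph, and *mark* each vertex independently with probability $2^{-16}$. Let $K_v$ be the component of $v$ in the subgraph of marked vertices, with $K_v=\emptyset$ if $v$ is unmarked. We call these components *clusters*.

**Lemma 15.** For all integers $j,s\ge1$ we have $\Pr[|K_v|\ge j]\le e^{-3j}$, and $Z=\sum_v\min(|K_v|,s)$ satisfies $\Pr[Z>2N]\le e^{-N/s}$.

**Proof:** A connected set of $j$ vertices containing $v$ is traced by a walk of length $2(j-1)$ from $v$. So there are at most $1600^j$ such sets. The first claim follows because $1600\cdot2^{-16}<e^{-3}$.

For the second claim, reveal the marks in at most $N$ rounds. Each round picks an unrevealed vertex and reveals it, its cluster and the neighbors of that cluster. The new cluster consists of previously unrevealed vertices. Thus its size $J$ satisfies $\Pr[J\ge j]\le e^{-3j}$ given the earlier rounds, and it contributes $J\min(J,s)$ to $Z$. Using $e^y-1\le ye^y$, we have, given the earlier rounds,
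$$E\big[e^{J\min(J,s)/s}\big]\le1+\sum_{j\ge1}e^{-3j}\,\frac{j^2}s\,e^j\le1+\frac1s .$$
Hence $E[e^{Z/s}]\le e^{N/s}$, and Markov's inequality finishes the proof. □

**Lemma 16.** For every $0<\theta\le1$ there is a constant $s_0$ with the following property. Let $\gamma\le1/120$ and $d\ge1400\log(1/\epsilon)$, and suppose that
$$s=\Big\lfloor\tfrac1{16}\log\tfrac1{2\epsilon}\Big\rfloor\ge\max(s_0,1/\gamma).$$
Then there is a function $f$ that is $\epsilon$-hard under the uniform distribution for decision trees of cost $\Omega(d\log(1/\epsilon)/\gamma)$, but is not $\gamma$-hard-core for decision trees of cost $d$ on any measure with $\mu(M)\ge\theta\epsilon$.

**Proof:** Put
$$N=\Big\lfloor\frac{2s^2}{15\gamma}\Big\rfloor,\qquad m=\Big\lfloor\frac d{22400\,s}\Big\rfloor.$$
Then $16s^2\le N\le s^3$ and $m\ge1$. Take the graph of Fact 14, and give each vertex 16 blocks of $m$ bits. A vertex is marked if all 16 of its parities equal 1. To *probe* a vertex is to read its $16m$ bits. Let $f=1$ if some cluster has at least $s$ vertices, and $f=-1$ otherwise.

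*Hardness.* Consider a tree of cost $Nm/8=\Omega(d\log(1/\epsilon)/\gamma)$. At any leaf, at most $N/8$ vertices have a completed block. By Fact 14, the other vertices include a connected set of size $s$. So, given any leaf, $f=1$ with probability at least $2^{-16s}\ge2\epsilon$.

If the tree outputs $-1$ with probability at least $1/2$, its error is therefore at least $\epsilon$. Otherwise, by Lemma 15, its error is at least $1/2-\Pr[f=1]\ge1/2-s^3e^{-3s}\ge1/4\ge\epsilon$.

*Absence of a hard core.* Choose $4s$ independent uniform vertices, called seeds. From each seed $v$ in turn, search $K_v$ until it is exhausted or $s$ marked vertices have been found. This takes at most $1+40\min(|K_v|,s)$ probes. Abandon the process after $1400s$ probes in total. Output 1 if $s$ connected marked vertices were found, and otherwise output a random sign of mean $-5\gamma$. This is a mixture of decision trees of cost $22400sm\le d$. Let $F$ be its average.

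Fix an input with $f=1$ and $Z\le2N$, and a connected set $W$ of $s$ marked vertices. The search from a random seed takes at most $1+40Z/N\le81$ probes on average. Let $\mathcal E_j$ be the event that

- seed $j$ lies in $W$,
- no earlier seed lies in $W$, and
- the searches from the earlier seeds take at most $1296s$ probes in total.

The second condition fails with probability at most $4s^2/N\le1/4$. The third fails with probability at most $1/4$, by Markov's inequality. Both are independent of seed $j$, so $\Pr[\mathcal E_j]\ge s/(2N)$. The events $\mathcal E_j$ are disjoint, and each implies success within $1296s+41s\le1400s$ probes. So the process succeeds with probability at least $2s^2/N\ge15\gamma$, and $F\ge10\gamma$ on this input.

When $f=-1$ we have $F=-5\gamma$, and on every input $F\ge-5\gamma$. Thus $fF\ge5\gamma$ whenever $Z\le2N$, and $fF\ge-5\gamma$ always.

Now let $\mu(M)\ge\theta\epsilon$. Since $\epsilon>2^{-16s-17}$ and $N/s\ge16s$, Lemma 15 gives
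$$\Pr_{\mathcal D_M}[Z>2N]\le\frac{e^{-16s}}{\theta\epsilon}\le\frac{2^{17}}\theta\Big(\frac2e\Big)^{16s}\le\frac14$$
for a suitable $s_0$. Hence $E_{\mathcal D_M}[fF]\ge5\gamma/2>2\gamma$, and some tree in the mixture has advantage greater than $\gamma$. □

### 5.3. Optimality

Together the two examples give our main lower bound.

**Theorem 17.** For every $0<\theta\le1$ there is a constant $c_\theta>0$ with the following property. Let $\epsilon\le1/4$, $\gamma\le1/120$ and $d\ge1400\log(1/\epsilon)$. Then there is a function $f$ that is $\epsilon$-hard under the uniform distribution for decision trees of cost
$$c_\theta\,d\left(\frac{\log(1/\epsilon)}\gamma+\frac1{\gamma^2}\right),$$
but is not $\gamma$-hard-core for decision trees of cost $d$ on any measure with $\mu(M)\ge\theta\epsilon$.

**Proof:** Let $s$ and $s_0$ be as in Lemma 16. If $s\ge\max(s_0,1/\gamma)$, the first term dominates and Lemma 16 applies. Otherwise $\log(1/\epsilon)=O_\theta(1/\gamma)$, and Theorem 13 applies. □

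*Remark 3.* Some assumption on the distribution is needed in Theorems 9 and 12, by the usual biased-coin argument behind Freund's bound. Let $\gamma\le1/8$ and $\epsilon\le1/16$. Draw a uniform sign $\xi$. Given $\xi$, draw an odd number $k$ of independent blocks of $d$ bits, each uniform given its parity, where each parity has mean $4\gamma\xi$. Let $f$ be the majority of the parities.

As $k\to\infty$, with probability $1-o(1)$ we have $f=\xi$ and $f$ times the average parity is at least $3\gamma$. So every reweighting of this distribution with relative size at least $\theta\epsilon$ leaves some parity with advantage above $\gamma$. A tree of cost $jd$ sees at most $j$ parities. By the Bhattacharyya bound for testing, its error is at least $\frac14(1-16\gamma^2)^j-o(1)$. For this distribution the loss is therefore $\Omega(\gamma^{-2}\log(1/\epsilon))$ in both models.

*Remark 4.* Theorem 17 needs some lower bound on $d$ in terms of $\epsilon$. A tree of cost $d$ is a junta of cost $2^d$, so for fixed $d$ Theorem 9 bounds the loss independently of $\epsilon$.

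Within the range of Theorem 17, the only gap beyond constants between it and Theorem 12 is the factor $\log^2(d/\gamma)$ on the term $\gamma^{-2}$. We do not know whether this factor can be removed, or whether Lemma 10 needs any dependence on $d$.
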